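# EXACT CONDITIONS ON THE FORCING TERMS IN INEXACT NEWTON METHODS FOR GENERALIZED EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which sequences of tolerances guarantee local convergence of the inexact Newton method of Dontchev and Rockafellar for $f(x)+F(x)\ni0$ in Banach spaces. We assume that $f+F$ is metrically regular and that the error mappings are Lipschitz in the new iterate with a small constant and bounded in terms of a residual. We allow every step that obeys a length bound, which is automatic near an isolated solution. For continuously differentiable $f$, the method is locally executable and convergent on all such problems if and only if a truncated Lyapunov exponent of the normalized forcing terms is negative. When $Df$ is Hölder continuous, the exact condition is the finiteness of an explicit growth number. Admissible forcing terms may tend to one, exceed one infinitely often, or be unbounded. For equations the condition is also exact problem by problem. Suppose that $f$ is $C^2$, the dimension is at least two, $Df$ is invertible and $D^2f\neq0$ at the solution, and the forcing terms $\eta_k$ are bounded and bounded away from zero. Then the Dembo–Eisenstat–Steihaug method converges locally if and only if $\sum_k\eta_0\cdots\eta_k<\infty$.

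**Key Words.** Inexact Newton method, generalized equations, metric regularity, forcing terms, variational inequality.

**AMS Subject Classification.** 49J53, 49M15, 65J15, 90C33.

## 1 Introduction

Our subject is the generalized equation

$$f(x)+F(x)\ni0,\tag{1}$$

where $X$ and $Y$ are real Banach spaces, $f:X\to Y$ is continuously Fréchet differentiable, and $F:X\rightrightarrows Y$ has closed graph. Equations, variational inequalities and optimality systems all take this form. We write $H=f+F$ and $S=H^{-1}(0)$, and we fix $\bar x\in S$.

Newton's method for (1), due to Josephy [12], linearizes $f$ and leaves $F$ unchanged. For equations, Dembo, Eisenstat and Steihaug [4] accept any step with

$$\|f(x_k)+Df(x_k)(x_{k+1}-x_k)\|\le\eta_k\|f(x_k)\|.\tag{2}$$

They prove local convergence to a nonsingular zero when the *forcing terms* satisfy $\sup_k\eta_k<1$. Dontchev and Rockafellar [6] brought both methods into the scheme

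$$\big(f(x_k)+Df(x_k)(x_{k+1}-x_k)+F(x_{k+1})\big)\cap R_k(x_k,x_{k+1})\ne\emptyset,\tag{3}$$

where the mappings $R_k:X\times X\rightrightarrows Y$ have closed graphs and describe the permitted errors.

Their main result [6, Theorem 3.3] assumes that $H$ is strongly metrically regular with constant $\lambda$, that $R_k(u,\cdot)$ is Aubin continuous with constant $\mu<1/\lambda$, and that $R_k(u,x)$ shrinks to $\{0\}$ as $(u,x)\to(\bar x,\bar x)$. It also requires the elements of $R_k(u,\bar x)$ to have norm at most $g_k\|u-\bar x\|$, with $\sup_kg_k<(1-\lambda\mu)/\lambda$. The method can then be continued indefinitely, and every sequence that stays near $\bar x$ converges linearly. Smaller errors give superlinear or quadratic convergence. Applied to (2) in the given norms, the hypothesis forces $\eta_k\|Df(\bar x)\|\,\|Df(\bar x)^{-1}\|<1$.

The scheme has since been extended to nonsmooth $f$ [2, 3] and to manifolds [15]. Related work treats errors of higher order [11], majorant conditions for equations [8, 9], and damped methods under error bounds [14]. In the local theorems known to us, the relative tolerance stays uniformly below a threshold or tends to zero. Eisenstat and Walker [7] let $\eta_k$ approach one, provided that $\sum(1-\eta_k)=\infty$, but they impose a decrease test on $\|f\|$ at every step. To our knowledge, the admissible forcing sequences have not been characterized even for (2).

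We give such a characterization for (3). Errors are measured by a residual $\rho$, such as the scaled distance to $S$, the norm of $f$, or the natural residual of a variational inequality. We assume that

$$\|w\|\le\eta_k\rho(u)+\gamma_k\rho(u)^{1+\alpha}+\sigma\rho(x)\quad\text{for all }w\in R_k(u,x),\tag{4}$$

where $\alpha\in(0,1]$, $\sigma\in[0,1)$, and $\eta_k,\gamma_k\ge0$ are arbitrary. Put $t_k=\eta_k/(1-\sigma)$.

Theorem 3.3 shows that metric regularity of $H$, together with a Lipschitz condition on $R_k$, gives local executability and convergence in two cases. In the first, $\gamma_k\equiv0$ and the number

$$\Lambda=\lim_{\delta\downarrow0}\ \limsup_{k\to\infty}\ \frac1k\sum_{j<k}\log(t_j+\delta)\tag{5}$$

is negative. In the second, $Df$ is $\alpha$-Hölder continuous and the number $\Gamma$ defined in (7) is finite. If $\bar x$ is not isolated in $S$, the steps must obey a length bound, which can always be met. The theorem contains [6, Theorem 3.3]. Theorem 3.4 shows that each condition is also necessary: whenever it fails, the method can diverge on a strongly regular equation of the corresponding smoothness in dimension at most four.

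For example, let $Df$ be Lipschitz continuous and $\gamma_k\equiv0$. If $\inf t_k>0$, the exact condition is $\sum t_0\cdots t_k<\infty$. If instead some $t_k$ vanish and all others equal a given $T>1$, then $O(\log k)$ suitably placed zeros among the first $k$ terms are enough. Theorem 4.1 shows that, for (2) with $0<\inf\eta_k\le\sup\eta_k<\infty$, the series condition is necessary on *every* $C^2$ equation in dimension at least two with $Df(\bar x)$ invertible and $D^2f(\bar x)\ne0$.

Section 2 contains definitions and the analysis of $\Lambda$ and $\Gamma$. Section 3 proves the convergence theorem and its converse. Section 4 treats equations and variational inequalities.

## 2 Background on regularity and scalar recursions

We write $\mathbb B_r(x)$ for the closed ball and $d(x,C)$ for the distance from $x$ to $C$, with $d(x,\emptyset)=\infty$. The excess of $C$ over $D$ is $e(C,D)=\sup_{x\in C}d(x,D)$.

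**Definition 2.1 (metric regularity).** *The mapping $H$ is metrically regular at $\bar x$ for $0$ with constant $\kappa$ if $d(x,H^{-1}(y))\le\kappa\,d(y,H(x))$ for all $(x,y)$ near $(\bar x,0)$. It is strongly metrically regular there if, in addition, $H^{-1}$ has a single-valued localization around $0$ for $\bar x$.*

In the latter case a small enough localization is Lipschitz continuous with constant $\kappa$; see [5, Section 3G].

**Definition 2.2 (residual).** *A function $\rho:X\to[0,\infty)$ is a residual on $\mathbb B_a(\bar x)$ with constant $\lambda>0$ if $\rho(x)\to0$ as $x\to\bar x$ and*

$$\lambda^{-1}d(x,S)\le\rho(x)\le d(0,H(x))\quad\text{for all }x\in\mathbb B_a(\bar x).$$

Under metric regularity, $d(\cdot,S)/\kappa$ is a residual. Every residual vanishes on $S\cap\mathbb B_a(\bar x)$.

For the rest of this section, fix $\alpha\in(0,1]$, $p=1+\alpha$, and nonnegative sequences $t_k$ and $\gamma_k$. Empty products equal one. Set

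$$P(i,k)=\prod_{j=i}^{k-1}t_j,\qquad P_k=P(0,k),\qquad \Pi_\delta(i,k)=\prod_{j=i}^{k-1}\big(t_j+\delta(1+t_j)\big).$$

The limit (5) exists in $[-\infty,\infty]$ by monotonicity in $\delta$.

**Lemma 2.3 (the exponent $\Lambda$).** *As $\delta\downarrow0$, the number $\limsup_k\Pi_\delta(0,k)^{1/k}$ decreases to $\exp\Lambda$. If $\Lambda\ge0$, then $\sup_k\Pi_\delta(i,k)=\infty$ for every $\delta>0$ and every $i$.*

**Proof.** The first claim follows from $t+\delta\le t+\delta(1+t)\le(1+\delta)(t+\delta)$. Next, each factor of $\Pi_{\delta/2}$ is at most $\theta=1-\delta/(2+2\delta)$ times the corresponding factor of $\Pi_\delta$. Boundedness of $\Pi_\delta(i,\cdot)$ would therefore give $\exp\Lambda\le\theta<1$. □

Put $b_k=1+t_k+\gamma_k$ and define

$$v^0_k=P_k,\qquad v^{m+1}_k=\sum_{j<k}P(j+1,k)\,b_j\,(v^m_j)^p,\tag{6}$$

$$\Gamma=\sup_{m,k\ge0}\,(v^m_k)^{1/p^m}\in[1,\infty].\tag{7}$$

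This number governs the recursion

$$z_{k+1}=t_kz_k+c\,b_kz_k^p,\qquad c>0.\tag{8}$$

Comparison with such recursions is classical in stability theory [1]. The equivalence of (a) and (b) below is a discrete instance of the iteration criteria for superlinear integral equations studied by Kalton and Verbitsky [13]. We give a direct proof.

**Lemma 2.4 (the growth number $\Gamma$).** *For each $c>0$ the following are equivalent:*

*(a) $\Gamma<\infty$;*

*(b) for some $k_0$, recursion (8) has a bounded positive solution on $k\ge k_0$;*

*(c) there is $C_1$ such that $\sum_kz_k\le C_1z_0$ for every solution with sufficiently small $z_0\ge0$.*

**Proof.** Replacing $z_k$ by $c^{1/\alpha}z_k$, we may take $c=1$. Then

$$z_k=v^0_kz_0+\sum_{j<k}P(j+1,k)\,b_jz_j^p.\tag{9}$$

Clearly (c) implies (b).

Assume (b). The right side of (8) is continuous and increasing in $z_k$ and vanishes at zero, so we may take $k_0=0$. Induction on $m$ in (9) gives $z_k\ge z_0^{p^m}v^m_k$. Hence $\Gamma\le\max\{1,\sup_kz_k\}/z_0$, which is (a).

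Assume (a). Put $c_m=\Gamma^{-p^m}2^{-m-p/\alpha}$, so that $c_{m+1}=2^{(m+1)\alpha}c_m^p$, and let $w_k=\sum_mc_mv^m_k$. Then $w_k\le1$. Jensen's inequality with weights $2^{-m-1}$ gives

$$w_j^p\le\sum_m2^{(m+1)\alpha}(c_mv^m_j)^p=\sum_mc_{m+1}(v^m_j)^p.$$

Consequently $c_0v^0_k+\sum_{j<k}P(j+1,k)b_jw_j^p\le w_k$. By (9) and induction, the solution $\hat z$ with $\hat z_0=c_0$ satisfies $0<\hat z_k\le w_k\le1$.

Now let $0<z_0\le c_0/2$ and put $q_k=z_k/\hat z_k$. Then

$$q_k-q_{k+1}=q_k(1-q_k^\alpha)\,\frac{b_k\hat z_k^\alpha}{t_k+b_k\hat z_k^\alpha}.$$

Since $t_k\le b_k$ and $\hat z_k\le1$, the fraction is at least $\hat z_k/2$. Thus $q_k$ decreases from $q_0\le1/2$, and $q_k-q_{k+1}\ge\frac12(1-2^{-\alpha})z_k$. Summing over $k$ gives (c). □

In the following cases the condition on $\Gamma$ has a closed form.

**Proposition 2.5 (explicit tests).**

*(a) If $\inf t_k>0$ and $\sup\gamma_k/t_k<\infty$, then $\Gamma<\infty$ if and only if $\sum P_k^\alpha<\infty$. In that case, solutions of (8) with small $z_0$ satisfy $z_k\le2z_0P_k$.*

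*(b) If $t_k\equiv0$, then $\Gamma<\infty$ if and only if $\sum p^{-k}\log(1+\gamma_k)<\infty$.*

*(c) Let $\gamma_k\equiv0$. Let $t_k=0$ at the indices $n_1<n_2<\cdots$ and $t_k=T\ge1$ elsewhere, and put $N_i=n_{i+1}-n_i$. Then $\Gamma<\infty$ if and only if*

$$\sum_ip^{-i}N_i<\infty\quad(\text{when }T>1),\qquad\sup_ip^{-i}\log N_i<\infty\quad(\text{when }T=1).$$

*Moreover, $\Lambda<0$ if and only if $\{n_i\}$ has positive lower density.*

**Proof.** We use Lemma 2.4 with $c=1$.

(a) There is $B$ with $1\le b_k/t_k\le B$. The ratios $q_k=z_k/P_k$ satisfy $q_{k+1}=q_k(1+\theta_k)$, where $\theta_k=(b_k/t_k)z_k^\alpha$. If $B(2z_0)^\alpha\sum P_k^\alpha\le\log2$, induction gives $q_k\le2z_0$, so $z$ is bounded. Conversely, if $z$ is positive and bounded, then $\theta_k$ is bounded. For some $c'>0$ we obtain

$$q_k^{-\alpha}-q_{k+1}^{-\alpha}=q_k^{-\alpha}\big(1-(1+\theta_k)^{-\alpha}\big)\ge c'P_k^\alpha,$$

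and summation shows that $\sum P_k^\alpha<\infty$.

(b) Here $p^{-k}\log z_k=\log z_0+\sum_{j<k}p^{-j-1}\log b_j$. If $z$ is positive and bounded, the series converges. If the series converges, then $z_k\le1$ for small $z_0$.

(c) Put $a_i=z_{n_i}$, so that $z_{n_i+1}=a_i^p$. Call $z_{n_i+1},\dots,z_{n_{i+1}}$ the $i$th block; its $N_i$ terms increase.

Let $T>1$. Then $a_{i+1}\ge T^{N_i-1}a_i^p$. Also, the whole block is bounded by $(2T+1)^{N_i}a_i^p$ whenever this number is at most one. The computation in (b), applied to these two bounds, gives the criterion.

Let $T=1$. If $\Gamma<\infty$, take a positive solution with $\sum z_k\le1$. Then $N_ia_i^p\le1$ and $a_{i+1}\ge a_i^p$, so $N_i\le a_1^{-p^i}$. Conversely, suppose that $N_i\le B^{p^i}$. Choose $a_1$ so that $\varepsilon=2^{1/\alpha}a_1<1$ satisfies $2(B\varepsilon^\alpha)^{p^i}\le\log2$ for all $i\ge1$. If $2^{1/\alpha}a_i\le\varepsilon^{p^{i-1}}$, then $2N_i(2a_i^p)^\alpha\le\log2$. Since $z_{k+1}=z_k(1+2z_k^\alpha)$ within the block, its terms stay below $2a_i^p\le2^{-1/\alpha}\varepsilon^{p^i}$. By induction, $z$ is bounded.

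Finally, if $\{n_i\}$ has lower density $D$, the upper limit in (5) equals $\log(T+\delta)-D\log(1+T/\delta)$. Hence $\Lambda=-\infty$ when $D>0$, and $\Lambda=\log T\ge0$ when $D=0$. □

## 3 Convergence of the inexact Newton method

With $p=1+\alpha$ and $t_k=\eta_k/(1-\sigma)$ as before, put

$$\tau_k(u)=\eta_k\rho(u)+\gamma_k\rho(u)^p,\qquad\nu_k(u)=\rho(u)+\tau_k(u).$$

We use three assumptions, with a radius $a>0$ independent of $k$.

**(A1)** $H$ is metrically regular at $\bar x$ for $0$ with constant $\kappa$.

**(A2)** For some $\mu\ge0$ with $\kappa\mu<1$, all $k$, and all $u,x,x'\in\mathbb B_a(\bar x)$, the set $R_k(u,x)$ is nonempty and $e(R_k(u,x),R_k(u,x'))\le\mu\|x-x'\|$.

**(A3)** $\rho$ is a residual on $\mathbb B_a(\bar x)$ with constant $\lambda$, and (4) holds for all $k$ and all $u,x\in\mathbb B_a(\bar x)$.

The two conditions on the tolerances are the following.

**(C$_0$)** $\gamma_k\equiv0$ and $\Lambda<0$.

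**(C$_\alpha$)** $Df$ is $\alpha$-Hölder continuous near $\bar x$ and $\Gamma<\infty$.

A *run* is a finite or infinite sequence $x_0,x_1,\dots$ satisfying (3). It is *$M$-controlled* if each of its steps satisfies

$$\|x_{k+1}-x_k\|\le M\nu_k(x_k).$$

Step bounds of this kind were used for nonisolated solutions by Fischer [10]. Some bound is needed, since for the inequality $x\le0$ even exact Newton steps can move arbitrarily within $S$.

Let $E_u(x)=f(x)-f(u)-Df(u)(x-u)$. A point $x$ is a permitted successor of $u$ at step $k$ exactly when

$$H(x)\cap\big(R_k(u,x)+E_u(x)\big)\ne\emptyset.\tag{10}$$

If (A3) holds and $u,x\in\mathbb B_a(\bar x)$, then (10) and $\rho(x)\le d(0,H(x))$ give

$$(1-\sigma)\rho(x)\le\tau_k(u)+\|E_u(x)\|.\tag{11}$$

We first show that a controlled step exists. The proof is the Lyusternik–Graves iteration that also underlies [6, Theorem 3.1] and [3, Section 5]. What matters here is that its constants do not depend on the tolerances.

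**Theorem 3.1 (existence of a controlled step).** *Under (A1)–(A3) there are $M_0,\delta_0>0$ with the following property. For every $k$ and every $u\in\mathbb B_{\delta_0}(\bar x)$ with $\nu_k(u)\le\delta_0$, some $x$ satisfies (10) and $\|x-u\|\le M_0\nu_k(u)$.*

**Proof.** Choose $\kappa'>\kappa$ and $\mu'>\mu$ with $q=\kappa'\mu'<1$, and let $0<\varepsilon<\mu'-\mu$. Take $h\in(0,a]$ so that the regularity inequality holds on $\mathbb B_h(\bar x)\times\mathbb B_h(0)$ and $\|Df(x)-Df(x')\|\le\varepsilon$ on $\mathbb B_h(\bar x)$. Set

$$K=\frac{1+2\varepsilon\lambda}{1-q},\qquad M_0=2\lambda+\kappa'K,\qquad\delta_0=\frac h{1+M_0+K}.$$

Fix $k$ and $u$ as in the statement, and write $\nu=\nu_k(u)$. The mapping $\Phi=R_k(u,\cdot)+E_u$ has closed graph and satisfies $e(\Phi(x),\Phi(x'))\le(\mu+\varepsilon)\|x-x'\|$ on $\mathbb B_h(\bar x)$.

Since $S$ is closed, there is $\xi_0\in S$ with $\|\xi_0-u\|\le2\lambda\rho(u)$. Put $y_0=0$ and pick $y_1\in\Phi(\xi_0)$. As $\rho(\xi_0)=0$, we have $\|y_1\|\le(1+2\varepsilon\lambda)\nu$. For $j\ge1$, choose successively

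$$\xi_j\in H^{-1}(y_j)\quad\text{with}\quad\|\xi_j-\xi_{j-1}\|\le\kappa'\|y_j-y_{j-1}\|,$$

$$y_{j+1}\in\Phi(\xi_j)\quad\text{with}\quad\|y_{j+1}-y_j\|\le\mu'\|\xi_j-\xi_{j-1}\|.$$

Inductively, $\|y_{j+1}-y_j\|\le q^j\|y_1\|$, $\|y_j\|\le K\nu$ and $\|\xi_j-u\|\le M_0\nu$. All points therefore remain in $\mathbb B_h(\bar x)\times\mathbb B_h(0)$, where these choices are possible. Both sequences are Cauchy, and their limits satisfy $y\in H(x)\cap\Phi(x)$ because the graphs are closed. □

The next theorem needs neither (A1) nor (A2), and it makes no claim that steps exist.

**Theorem 3.2 (convergence of controlled runs).** *Assume (A3) and either (C$_0$) or (C$_\alpha$). For every $M>0$ and every neighborhood $U$ of $\bar x$, there are a neighborhood $O$ of $\bar x$ and a constant $C$ such that each $M$-controlled run starting in $O$ stays in $U$ and satisfies*

$$\sum_k\nu_k(x_k)\le C\rho(x_0).\tag{12}$$

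*If the run is infinite, it converges to some $\hat x\in S$ with $\|\hat x-x_0\|\le MC\rho(x_0)$. In addition:*

*(i) Under (C$_0$), an infinite run satisfies $\limsup_k\|x_k-\hat x\|^{1/k}\le\exp\Lambda$ and*

$$\rho(x_{k+1})\le\big(t_k+\delta_k(1+t_k)\big)\rho(x_k).\tag{13}$$

*Here $\delta_k\to0$, and $\sup\delta_k$ is as small as desired if $O$ is small enough.*

*(ii) Under (C$_\alpha$), we have $\rho(x_k)\le2z_k$, where $z$ solves (8) with $z_0=\rho(x_0)$ and with $c$ independent of the run.*

**Proof.** Write $r_k=\rho(x_k)$ and $\tau_k=\tau_k(x_k)$, and take $h\in(0,a]$ with $\mathbb B_h(\bar x)\subset U$. In each case we construct, for small $r_0$, a sequence $z$ with $\sum z_k\le C_1r_0$ such that

$$x_0,\dots,x_k\in\mathbb B_h(\bar x)\quad\Longrightarrow\quad r_j\le2z_j\ \text{ and }\ \tau_j\le z_{j+1}\quad\text{for }j\le k.\tag{14}$$

*Case (C$_0$).* By Lemma 2.3, $C_1=\sum_k\Pi_\delta(0,k)$ is finite for all small $\delta>0$. Fix such a $\delta$ and reduce $h$ so that $\|Df(x)-Df(x')\|\le(1-\sigma)\delta/M$ on $\mathbb B_h(\bar x)$. For a controlled step within this ball, (11) yields

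$$r_{j+1}\le t_jr_j+\delta(1+\eta_j)r_j\le\big(t_j+\delta(1+t_j)\big)r_j.$$

Since $\tau_j\le t_jr_j$, implication (14) holds with $z_k=\Pi_\delta(0,k)r_0$.

*Case (C$_\alpha$).* Reduce $h$ so that $\|E_u(x)\|\le L\|x-u\|^p$ on $\mathbb B_h(\bar x)$ for some $L>0$. Put

$$c_1=\frac{2LM^p}{1-\sigma},\qquad c=4\Big(c_1+\frac1{1-\sigma}\Big).$$

Let $z$ solve (8) with $z_0=r_0$. By Lemma 2.4, for small $r_0$ we have $\sum z_k\le C_1r_0$ and $c_1z_k^\alpha\le1$ for all $k$. Define

$$\zeta_0=r_0,\qquad\zeta_{j+1}=\frac{\tau_j}{1-\sigma}+c_1r_j^p.$$

Then $\tau_j\le\zeta_{j+1}$. If $x_0,\dots,x_k\in\mathbb B_h(\bar x)$, then (11) and the step bound give $r_{j+1}\le\zeta_{j+1}+c_1\tau_j^p$ for $j<k$. Hence $r_j\le\zeta_j+c_1\zeta_j^p$ for $j\le k$. Whenever $j\le k$ and $\zeta_j\le z_j$, it follows that $r_j\le2\zeta_j$ and

$$\zeta_{j+1}\le t_j\big(\zeta_j+c_1\zeta_j^p\big)+\Big(\frac{\gamma_j}{1-\sigma}+c_1\Big)(2\zeta_j)^p\le t_j\zeta_j+cb_j\zeta_j^p\le z_{j+1}.$$

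Induction on $j$ proves (14).

*Conclusion in both cases.* Let $C=3C_1$. Since $\rho(x)\to0$ as $x\to\bar x$, we can choose $O$ so that $r_0$ is as small as required above and $\|x_0-\bar x\|+MCr_0\le h$. If $x_0,\dots,x_k\in\mathbb B_h(\bar x)$, then (14) gives $\sum_{j\le k}\nu_j(x_j)\le Cr_0$. The step bound then places $x_{k+1}$, if it is present, in $\mathbb B_h(\bar x)$.

This proves that the run stays in $U$ and satisfies (12) and (ii). An infinite run has length at most $MCr_0$, so it converges. Its limit lies in $S$ because $d(x_k,S)\le\lambda r_k\to0$.

Under (C$_0$) we have already obtained (13) with $\delta_k\le\delta$. Continuity of $Df$ at $\hat x$ gives $\|E_{x_k}(x_{k+1})\|=o(\|x_{k+1}-x_k\|)$, so we can take $\delta_k\to0$. Thus, for every $\delta'>0$, both $r_k$ and $\tau_{k-1}$ are $O(\Pi_{\delta'}(0,k))$. The root rate follows from $\|x_k-\hat x\|\le M\sum_{j\ge k}(r_j+\tau_j)$ and Lemma 2.3. □

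The two theorems together give our main result.

**Theorem 3.3 (convergence under the exact conditions).** *Assume (A1)–(A3) and either (C$_0$) or (C$_\alpha$).*

*(i) Let $M\ge M_0$, with $M_0$ from Theorem 3.1, and let $U$ be a neighborhood of $\bar x$. There is a neighborhood $O$ of $\bar x$ such that every finite $M$-controlled run starting in $O$ extends to an infinite one. Every infinite $M$-controlled run starting in $O$ stays in $U$ and converges to a solution of (1), with the estimates of Theorem 3.2.*

*(ii) Suppose that $\bar x$ is isolated in $S$. Then the step bound can be omitted: for every sufficiently small neighborhood $U$ of $\bar x$ there is a neighborhood $O$ such that every finite run in $U$ starting in $O$ extends to an infinite run in $U$. Every such infinite run converges to $\bar x$, with the estimates of Theorem 3.2.*

*If $H$ is strongly metrically regular at $\bar x$ for $0$ and the $R_k$ are single-valued, then in (ii) each $x_0\in O$ starts exactly one infinite run in $U$.*

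**Proof.** (i) Apply Theorem 3.2 with $U\cap\mathbb B_{\delta_0}(\bar x)$ in place of $U$, and reduce $O$ so that $C\rho\le\delta_0$ on $O$. The last point of any finite controlled run from $O$ then satisfies the hypotheses of Theorem 3.1, which provides a further step.

(ii) Let $U$ lie in a ball within $\mathbb B_a(\bar x)$ on which $d(x,S)=\|x-\bar x\|$ and $\|Df(x)-Df(x')\|\le(1-\sigma)/(2\lambda)$. For a step from $u\in U$ to $x\in U$, inequality (11) gives

$$\|x-u\|\le\lambda\rho(u)+\lambda\rho(x)\le\frac{\lambda}{1-\sigma}\,\nu_k(u)+\frac12\|x-u\|.$$

Every run in $U$ is therefore $M$-controlled with $M=\max\{M_0,2\lambda/(1-\sigma)\}$, and (i) applies.

For uniqueness, let $x,x'\in U$ be two successors of $u=x_k$. The point $y=R_k(u,x)+E_u(x)$ lies in $H(x)$, and the corresponding point $y'$ lies in $H(x')$. By (4) and (12), both are arbitrarily close to $0$ if $U$ and $O$ are small. Then

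$$\|x-x'\|\le\kappa\|y-y'\|\le\kappa(\mu+\varepsilon)\|x-x'\|,$$

where $\kappa(\mu+\varepsilon)<1$ for small $U$. Hence $x=x'$. □

To recover [6, Theorem 3.3], take $\kappa=\lambda$, $\rho(x)=\|x-\bar x\|/\lambda$ and $\sigma=\lambda\mu$. The assumptions on $R_k$ in [6], with neighborhoods independent of $k$ as in the proofs there, imply (A2) and (A3). An error bound $g_k\|u-\bar x\|$ gives $t_k=\lambda g_k/(1-\lambda\mu)$, so (13) yields the q-linear and q-superlinear assertions. An error bound $g\|u-\bar x\|^2$, with $Df$ Lipschitz with constant $L$, falls under Proposition 2.5(b). Writing $d_k=\|x_k-\bar x\|$, we get from (11)

$$(1-\lambda\mu)\,d_{k+1}\le\lambda\big(g\,d_k^2+\tfrac L2(d_k+d_{k+1})^2\big).$$

For small $O$ this is q-quadratic convergence with any constant greater than $\lambda(g+L/2)/(1-\lambda\mu)$, as in [6].

We now show that neither condition on the tolerances can be weakened for any sequence.

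**Theorem 3.4 (necessity).** *Let $\sigma\in[0,1)$, $\alpha\in(0,1]$ and $\eta_k,\gamma_k\ge0$ be given. Suppose that either*

*(a) $\gamma_k\equiv0$ and $\Lambda\ge0$, or*

*(b) $\Gamma=\infty$.*

*Then there are a space $X=Y$ of dimension at most four, a $C^1$ function $f$ with $f(0)=0$ and $Df(0)=I$, and mappings $R_k$ with the following properties. Assumptions (A1)–(A3) hold at $\bar x=0$ with $F\equiv0$ and $\rho=\|f\|$. In case (b), $Df$ is $\alpha$-Hölder continuous. For every small $h>0$ and every $s_0\in(0,h]$, there is a divergent infinite run in $\mathbb B_h(0)$ with $\|x_0\|=s_0$.*

**Proof.** Let $\mathbb K=\mathbb C$ in case (a) and $\mathbb K=\mathbb R$ in case (b). Regard $X=\mathbb K^2$ as a real space with norm $|\xi_1|+|\xi_2|$. For a $C^1$ function $\varphi:[0,\infty)\to\mathbb K$ with $\varphi(0)=\varphi'(0)=0$, to be chosen below, set

$$f(\xi_1,\xi_2)=\big(\xi_1+\varphi(|\xi_2|),\ \xi_2+\varphi(|\xi_1|)\big),\qquad R_k(u,x)=\mathbb B_{\tau_k(u)+\sigma\rho(x)}(0).$$

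Then $f$ is $C^1$ and $Df(0)=I$. Assumptions (A1)–(A3) hold with $\kappa$ close to $1$ and $\mu$ close to $\sigma$.

Consider $u=(\xi,0)$ with $|\xi|=r>0$, and $x=(0,\xi')$. Direct calculation gives

$$f(u)+Df(u)(x-u)=(0,\ \xi'-\beta(r)),\qquad\beta(r)=r\varphi'(r)-\varphi(r).$$

Moreover, $\rho(u)=r+|\varphi(r)|$ and $\rho(x)\ge|\xi'|$. Take $\xi'$ on the ray from $0$ through $\beta(r)$; our choices of $\varphi$ will make $\beta(r)\ne0$. The step is then permitted whenever

$$|\beta(r)|\le|\xi'|\le\Psi_k(r):=|\beta(r)|+t_k\big(r+|\varphi(r)|\big)+\gamma_kr^p.$$

The same holds with the two coordinates exchanged.

Let $h\le1$ be so small that $|\beta(r)|\le r$ on $(0,h]$. We obtain a run that alternates between the two coordinate subspaces and whose norms satisfy

$$s_{k+1}=\min\{h,\Psi_k(s_k)\}>0.$$

If $s_k=h$ infinitely often, the run diverges, since $\|x_{k+1}-x_k\|=s_k+s_{k+1}$. It remains to choose $\varphi$ so as to exclude

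$$0<s_k<1\quad\text{and}\quad s_{k+1}=\Psi_k(s_k)\quad\text{for all }k\ge k_0.\tag{15}$$

In case (b), take $\varphi(r)=r^p$. Then $\beta(r)=\alpha r^p$ and $\Psi_k(r)\ge t_kr+\alpha b_kr^p$. By comparison, (15) would give a bounded positive solution of (8) with $c=\alpha$, contrary to Lemma 2.4.

In case (a), Lemma 2.3 provides, for each $n\ge1$ and each $i\le n$, an index $K(i,n)>i$ with $\Pi_{1/n}(i,K(i,n))>n$. Choose numbers $\ell_n>0$, decreasing strictly to zero, such that

$$\ell_n\le\tfrac1n\,\Pi_{1/n}(i,k)\quad\text{whenever }i\le n\text{ and }i\le k\le K(i,n).$$

Let $\omega$ be continuous and nondecreasing on $(0,\infty)$, with $\omega(\ell_n)=1/n$. Define

$$\varepsilon(r)=\int_0^1\omega(r\exp s)\,ds,\qquad\varphi(r)=r\,\varepsilon(r)\exp(\mathrm i\log r).$$

Then $\varepsilon\ge\omega>0$. Both $\varepsilon(r)$ and $r\varepsilon'(r)=\omega(r\exp1)-\omega(r)$ tend to zero as $r\downarrow0$, so $\varphi$ extends to a $C^1$ function with $\varphi(0)=\varphi'(0)=0$. Also $|\beta(r)|=r\,|r\varepsilon'(r)+\mathrm i\varepsilon(r)|\ge r\varepsilon(r)$, and therefore

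$$\Psi_k(r)\ge\big(t_k+\omega(r)(1+t_k)\big)r.$$

Suppose that (15) holds, and take $n\ge\max\{k_0,1/s_{k_0}\}$. Induction gives $s_k\ge\frac1n\Pi_{1/n}(k_0,k)\ge\ell_n$ for $k_0\le k\le K(k_0,n)$. Thus $s_{K(k_0,n)}>1$, a contradiction. □

In case (b) the function $f$ does not depend on the tolerances. For Lipschitz derivatives, the single polynomial map $(\xi_1+\xi_2^2,\ \xi_2+\xi_1^2)$ defeats every inadmissible sequence.

## 4 Applications

We begin with the method (2) for an equation with $Df(\bar x)$ invertible. Take $\rho=\|f\|$, $\sigma=\mu=0$, $\gamma_k\equiv0$ and $t_k=\eta_k$. If $M$ bounds $\|Df(x)^{-1}\|$ near $\bar x$, then every step from a point near $\bar x$ is $M$-controlled. By induction, Theorem 3.3 therefore covers all sequences that satisfy (2) and start close enough to $\bar x$. The condition $\sup\eta_k<1$ of [4] is a special case of $\Lambda<0$.

The rate at which exact steps must occur depends strongly on the smoothness of $f$. Suppose that $\eta_k=0$ at the indices $n_i$ and $\eta_k=T\ge1$ elsewhere. By Proposition 2.5(c), convergence on all $C^1$ problems requires exact steps of positive lower density. If $Df$ is Lipschitz, then $n_i=i+\lfloor(3/2)^i\rfloor$ suffices for every $T$, and $n_i=2^{2^i}$ suffices for $T=1$.

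Theorem 3.4 establishes necessity by means of one bad problem. For forcing terms bounded and bounded away from zero, every nonsingular $C^2$ problem with $D^2f(\bar x)\neq0$ in dimension at least two can play that role.

**Theorem 4.1 (exactness on each nonlinear equation).** *Let $\dim X\ge2$ and let $f$ be $C^2$ near $\bar x$, with $f(\bar x)=0$, $Df(\bar x)$ invertible and $D^2f(\bar x)\ne0$. Suppose that $0<\inf\eta_k\le\sup\eta_k<\infty$, and put $P_k=\eta_0\cdots\eta_{k-1}$.*

*(i) If $\sum P_k<\infty$, then every sequence satisfying (2) and starting close enough to $\bar x$ converges to $\bar x$, and $\|f(x_k)\|\le4P_k\|f(x_0)\|$.*

*(ii) If $\sum P_k=\infty$, then for every neighborhood $U$ of $\bar x$, every $x_0\ne\bar x$ close enough to $\bar x$ starts a sequence in $U$ that satisfies (2) and does not converge to $\bar x$.*

**Proof.** Part (i) follows from the discussion above, Theorem 3.2(ii) and Proposition 2.5(a) with $\alpha=1$.

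For (ii), let all $\eta_k$ lie in $[\eta_-,\eta_+]\subset(0,\infty)$. Define a symmetric bilinear map on $Y$ by

$$Q(y,y')=\tfrac12D^2f(\bar x)\big(Df(\bar x)^{-1}y,\ Df(\bar x)^{-1}y'\big),\qquad Q(y)=Q(y,y).$$

For a unit vector $v$, the symbol $v^*$ denotes a functional of norm one with $\langle v^*,v\rangle=1$.

*Step 1: choice of directions.* For $t>0$, let $\Delta(t)$ be the supremum of

$$\big|\langle v^*,Q(v)+t^{-2}Q(v_-)\rangle-2\langle v_+^*,Q(v_+,v)\rangle\big|\tag{16}$$

over all unit vectors $v_-,v,v_+$ and all choices of $v^*,v_+^*$. We claim that $\Delta(t)>0$.

Otherwise $\langle v^*,Q(v_-)\rangle$ is independent of $v_-$ for every $v^*$. Such functionals separate points, so $Q$ has a constant value $q$ on the unit sphere, and $q\ne0$. By polarization, $Q(y,y')=\psi(y,y')q$ for a real bilinear form $\psi$. Take $v=q/\|q\|$. Since $\dim Y\ge2$, there is a unit vector $v_+$ with $\psi(v_+,v)=0$. Then (16) equals $(1+t^{-2})\|q\|>0$, a contradiction.

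The function $\Delta$ is continuous, so $\Delta>c>0$ on $[\eta_-,\eta_+]$ for some $c$. For unit vectors $v_k$, put

$$A_k=\langle v_k^*,Q(v_k)+\eta_{k-1}^{-2}Q(v_{k-1})\rangle,\qquad B_k=2\langle v_{k+1}^*,Q(v_{k+1},v_k)\rangle.$$

Choosing the disjoint triples $(v_{3i},v_{3i+1},v_{3i+2})$ and their functionals separately, we arrange that $|A_k-B_k|\ge c$ whenever $k\equiv1\pmod3$. For $k\ge1$, choose $\epsilon_k=\pm1$ with $\epsilon_k(A_k-B_k)=|A_k-B_k|$.

*Step 2: the sequence.* Take a ball $V\subset U$ centered at $\bar x$ on which $Df$ is Lipschitz, $\|Df(x)^{-1}\|\le M$ and $\|x-\bar x\|\le M\|f(x)\|$ for some $M$. Write $y_k=f(x_k)$ and $r_k=\|y_k\|$. For a small $h>0$, define

$$w_k=\min\{\eta_kr_k,h\}\,\epsilon_{k+1}v_{k+1},\qquad x_{k+1}=x_k+Df(x_k)^{-1}(w_k-y_k).$$

This step satisfies (2). Suppose that $x_k\in V$ and $0<r_k\le2h$. Then $\|x_{k+1}-\bar x\|\le5Mh$, so $x_{k+1}\in V$ if $h$ is small. Moreover, $\|y_{k+1}-w_k\|\le Cr_k^2$, with $C$ independent of $k$ and $h$. Since $\min\{\eta_-,\frac12\}r_k\le\|w_k\|\le h$, we get $0<r_{k+1}\le2h$ for small $h$. Thus every $x_0\ne\bar x$ near $\bar x$ starts an infinite sequence in $V$ with all $r_k>0$.

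*Step 3: failure of convergence.* Suppose that $x_k\to\bar x$. For large $k$ we have $w_k=\eta_kr_k\epsilon_{k+1}v_{k+1}$ and $y_k/r_k=\epsilon_kv_k+o(1)$. Taylor's formula gives

$$y_{k+1}=w_k+r_k^2\,Q(\eta_k\epsilon_{k+1}v_{k+1}-\epsilon_kv_k)+o(r_k^2).$$

Applying $\epsilon_{k+1}v_{k+1}^*$ and expanding $Q$, we obtain

$$r_{k+1}\ge\eta_kr_k+r_k^2\big(\eta_k^2\epsilon_{k+1}A_{k+1}-\eta_k\epsilon_kB_k+o(1)\big).$$

The numbers $A_k$ and $B_k$ are bounded, so taking reciprocals yields

$$\frac1{r_{k+1}}+\epsilon_{k+1}A_{k+1}\le\frac1{\eta_k}\Big(\frac1{r_k}+\epsilon_kB_k\Big)+o(1).$$

Multiply by $P_{k+1}=\eta_kP_k$ and put $W_k=P_k(1/r_k+\epsilon_kA_k)$. The result is

$$W_{k+1}\le W_k-P_k|A_k-B_k|+o(P_k).$$

The ratios $P_{k+1}/P_k$ lie in $[\eta_-,\eta_+]$. Hence $\sum_iP_{3i+1}=\infty$, and $W_{3i+3}\le W_{3i}-\frac c2P_{3i+1}$ for large $i$. It follows that $W_{3i}\to-\infty$. But $W_k>0$ for large $k$, because $r_k\to0$. This contradiction proves (ii). □

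For instance, $\eta_k=(k+1)/(k+3)$ guarantees local convergence on every equation covered by Theorem 4.1, while $\eta_k=(k+1)/(k+2)$ guarantees it on none. Both sequences satisfy $\sum(1-\eta_k)=\infty$, so this condition from [7] is not sufficient once the decrease test is removed.

As a second application, let $X=Y$ be a Hilbert space, and let $F=N_K$ be the normal cone mapping of a nonempty closed convex set $K$. Assume (A1), and consider the natural residual

$$\rho(x)=\|x-\operatorname{proj}_K(x-f(x))\|,$$

which was used in stopping tests by Pang [16] and in [6, Section 4].

This function is a residual in the sense of Definition 2.2. It is continuous and vanishes at $\bar x$. If $y\in H(x)$, then $x=\operatorname{proj}_K(x-f(x)+y)$, so $\rho(x)\le\|y\|$. For the lower bound, put $x'=\operatorname{proj}_K(x-f(x))$. Then $x-x'+f(x')-f(x)\in H(x')$, and (A1) gives $d(x,S)\le(1+\kappa(1+\ell))\rho(x)$ near $\bar x$, where $\ell$ is a local Lipschitz constant of $f$.

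Theorem 3.3 therefore applies, with $\sigma=\mu=0$ and $t_k=\eta_k$, to the computable test

$$d\big(0,\ f(x_k)+Df(x_k)(x_{k+1}-x_k)+N_K(x_{k+1})\big)\le\eta_k\rho(x_k)+\gamma_k\rho(x_k)^{1+\alpha}.$$

The corresponding result in [6] has $K$ polyhedral, $\eta_k=0$, $\alpha=1$ and $\gamma_k$ bounded. Here $K$ is arbitrary, and any constant $\eta_k=\eta<1$ with $\gamma_k=0$ is admissible, however large $\kappa$ may be. If $Df$ is Lipschitz and $\eta_k=0$, the coefficients $\gamma_k$ may grow, subject only to $\sum2^{-k}\log(1+\gamma_k)<\infty$. The Karush–Kuhn–Tucker system of a smooth nonlinear program has this form, so these statements also cover inexact sequential quadratic programming whenever that system is metrically regular.

All our results are local, and the neighborhood of starting points depends on the tolerances. We have proved necessity on each individual problem only in the setting of Theorem 4.1. Some restriction of that kind is unavoidable, since for an invertible affine $f$ the condition $P_k\to0$ already suffices. Which variational inequalities admit more forcing sequences than the worst case remains to be determined.

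## References

[1] R. Bellman, On the boundedness of solutions of nonlinear differential and difference equations, Trans. Amer. Math. Soc. **62** (1947) 357–386.

[2] R. Cibulka, A. L. Dontchev, M. H. Geoffroy, Inexact Newton methods and Dennis–Moré theorems for nonsmooth generalized equations, SIAM J. Control Optim. **53** (2015) 1003–1019.

[3] R. Cibulka, M. Fabian, A. Y. Kruger, On semiregularity of mappings, J. Math. Anal. Appl. **473** (2019) 811–836.

[4] R. S. Dembo, S. C. Eisenstat, T. Steihaug, Inexact Newton methods, SIAM J. Numer. Anal. **19** (1982) 400–408.

[5] A. L. Dontchev, R. T. Rockafellar, *Implicit Functions and Solution Mappings*, Springer, Dordrecht, 2009.

[6] A. L. Dontchev, R. T. Rockafellar, Convergence of inexact Newton methods for generalized equations, Math. Program. **139** (2013) 115–137. Theorem numbers refer to the version of August 26, 2011.

[7] S. C. Eisenstat, H. F. Walker, Globally convergent inexact Newton methods, SIAM J. Optim. **4** (1994) 393–422.

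[8] O. P. Ferreira, M. L. N. Gonçalves, Local convergence analysis of inexact Newton-like methods under majorant condition, arXiv:0807.3903.

[9] O. P. Ferreira, B. F. Svaiter, A robust Kantorovich's theorem on inexact Newton method with relative residual error tolerance, arXiv:1110.3430.

[10] A. Fischer, Local behavior of an iterative framework for generalized equations with nonisolated solutions, Math. Program. **94** (2002) 91–124.

[11] A. F. Izmailov, M. V. Solodov, Inexact Josephy–Newton framework for generalized equations and its applications to local analysis of Newtonian methods for constrained optimization, Comput. Optim. Appl. **46** (2010) 347–368.

[12] N. H. Josephy, Newton's method for generalized equations, Technical Summary Report 1965, University of Wisconsin, Madison, 1979.

[13] N. J. Kalton, I. E. Verbitsky, Nonlinear equations and weighted norm inequalities, Trans. Amer. Math. Soc. **351** (1999) 3441–3497.

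[14] C.-p. Lee, S. J. Wright, Revisiting superlinear convergence of proximal Newton-like methods to degenerate solutions, arXiv:2602.10470.

[15] M. S. Louzeiro, G. N. Silva, J. Yuan, D. Zhang, Inexact Newton methods for solving generalized equations on Riemannian manifolds, arXiv:2303.10554.

[16] J.-S. Pang, Inexact Newton methods for the nonlinear complementarity problem, Math. Program. **36** (1986) 54–71.
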